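# Past the Last Landmark: The Minimax Drift of a Cooperating Vehicle Stream under Small White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected vehicles often drive where neither satellite signals nor mapped landmarks are available. A recent bearing-based observer localizes a cascade of vehicles as long as its head keeps landmarks in view. We determine how much accuracy can be kept afterwards.

We consider $n$ vehicles that leave the last landmarks with known poses and follow one another along a road of unknown shape in $\mathbb R^3$. Each measures its own velocities. At $L$ scheduled samples, taken at roughly the same places by all vehicles, each follower also measures bearings to markers that determine the relative pose of the vehicle ahead. Three markers can suffice. All noise is white and Gaussian with level $\sigma$, and $\sigma^2L$ is below a constant.

We construct a decentralized observer with six-number messages whose mean-square position error for vehicle $n$ is $O(\sigma^2(L+L^3/n))$, both at the exit and on average along the road. We prove that, already for a regular schedule, no estimator has a better worst-case order, even if it is centralized and noncausal. Both bounds hold for the nonlinear model. A long stream therefore reduces the cubic drift of dead reckoning to linear drift, and no further.

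## I. Introduction

Connected and Automated Vehicles (CAVs) need accurate positions in tunnels and underpasses, where satellite navigation fails. A lone vehicle can only integrate its odometry there. Its heading error is a random walk that is integrated once more into position, so the mean-square position error grows as the cube of the distance [1]. This growth persists until the heading is lost [2].

Cooperation is a natural remedy. Building on the Riccati observer of Hamel and Samson [3], Wong, Tang, Jiang, Johansson and Mårtensson [4] let each vehicle use earlier vehicles as moving landmarks. They prove local exponential stability on acyclic graphs from camera-frame bearings, velocities and communicated estimates. Their theorem concerns exact measurements and requires uniform observability, so the first vehicle must keep seeing true landmarks. Later work relaxes the sensing graph [5], again with a local stability guarantee, or compensates translational drift between vehicle frames while leaving heading drift out of the state [6]. These results do not say how far beyond the landmarks cooperation can reach.

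The closest quantitative results are those of Roumeliotis and Rekleitis [7] and Mourikis and Roumeliotis [8]. They bound the covariance of a centralized linearized filter. For a fixed team of $n$ identical robots, the bound grows linearly in time at a rate proportional to $1/n$. They assume that orientation uncertainty stays bounded, as with a compass, which excludes the cubic drift from the start. Scaling laws are also known for vector-valued relative measurements on graphs [9], where orientation does not arise.

In this paper, orientation is unknown and the team is a stream whose members keep entering and leaving. We assume white noise with $\sigma^2L$ small, known poses at the entrance, a common road, a known sampling schedule, and an unbroken chain of sightings. Our contributions are the following:

1. We design a causal observer in which each vehicle sees and hears only its predecessor.
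2. We prove that its mean-square position error is $O(\sigma^2(L+L^3/n))$, at the exit and on average, for every road shape and without linearization.
3. We prove a matching lower bound for all estimators on a regular schedule, even when they also receive noisy relative poses of all nearby vehicles.

Thus the $1/n$ gain of cooperation stops at $n\asymp L^2$. By then the error has the same order as that of a lone vehicle with a perfect attitude sensor. To our knowledge, neither this floor nor an observer that attains it was known.

Section II collects the preliminaries and Section III states the problem. Section IV presents the observer and the two theorems. Section V describes the scenarios behind the lower bound, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Cooperative Localization without Landmarks

Robots can serve as landmarks for one another by taking turns to stop [10], and vehicles can jointly estimate physical features that they all see [11]. In our setting nobody stops and there are no such features. We use *virtual landmarks*, which are unmarked points of space whose body-frame coordinates are handed from each vehicle to the next.

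Every hand-over adds noise, and the observer removes it by smoothing along the road. The errors then obey a noisy heat equation, as in the Edwards–Wilkinson model [12], with the vehicle index as time. That a chain of followers smooths a trail is familiar from Bruckstein's ants [13]. We also use three standard tools: invariant pose errors [14], Taylor bias correction, and Le Cam's two-point method [15].

### B. Notation

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis and $S(x)y=x\times y$. A matrix $X=[R\ \ p]\in\mathbb R^{3\times4}$ is identified with the affine map $X(z)=Rz+p$. Products and inverses are those of maps, and $T_d$ is translation by $d\mathbf e_1$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for a random $Z$. For a sequence $f(1),\dots,f(L)$ we set $f(0)=0$ and $\nabla f(m)=f(m)-f(m-1)$. Matrices of size $L\times L$ act on $\mathbb R^3$-valued sequences coordinatewise. All stochastic equations are in the Itô sense.

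### C. Graph Theory

The sensing graph is the directed path $\mathcal N_i=\{i-1\}$. A second path, with vertices $0,\dots,L$, indexes places along the road. Its edge $(m-1,m)$ has weight

$$\kappa_m=\sqrt{(L+1-m)/L}.$$

Let $K=\frac14\nabla^{\top}\operatorname{diag}(\kappa_1,\dots,\kappa_L)\nabla$ be its scaled Laplacian grounded at $0$, and let $P=I-K$. With $\kappa_{L+1}=0$,

$$(Pf)(m)=f(m)+\tfrac14\big[\kappa_{m+1}\nabla f(m+1)-\kappa_m\nabla f(m)\big]. \tag{1}$$

**Lemma 2.1.** The following statements hold.

1. $P$ is symmetric, has nonnegative entries and has row sums at most one. Moreover, $0\prec K\preceq I$.
2. $\sum_{j\ge0}(P^j)_{mk}\le 8L$ for all $m,k$.
3. Let $g_j(m)=(P^j)_{Lm}$ and $J_j(m)=\kappa_m\nabla g_j(m)$. Then $J_j\ge0$ and $\sum_{j\ge0}\big(\sum_mJ_j(m)\big)^2\le8$.

The proof is in Appendix A.

## III. Problem Formulation

Vehicle $i\in\{1,\dots,n\}$ has pose $X_i=[R_i\ \ p_i]\in SE(3)$, where $p_i$ is expressed in the inertial frame. Its kinematics are

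$$\dot p_i=R_iv_i,\qquad \dot R_i=R_iS(\omega_i).$$

The motion is deterministic and unknown. Fix a constant $\rho\ge1$, and let $L\ge2$ be the number of samples along the road.

**Assumption 3.1.** Vehicle $i$ has fixed, known sampling times $t_{i,0}<\dots<t_{i,L}$. For $1\le m\le L$,

$$1\le t_{i,m}-t_{i,m-1}\le\rho,\qquad t_{i,m}-\rho\le t_{i-1,m}\le t_{i,m-1},$$

where the second condition applies for $i\ge2$.

Each vehicle thus runs at least one sample, and at most $\rho$ time units, behind its predecessor. The *regular schedule* $t_{i,m}=i+m$ is an example.

Each vehicle carries three or more markers at known body positions $\mu_l$. For a relative pose $Y$, let $\pi(Y)$ list the image coordinates $(q_2/q_1,q_3/q_1)$ of the points $q=Y(\mu_l)$. These are the camera-frame bearings.

**Assumption 3.2.** Vehicle $i$ knows $X_i(t)$ for $t\le t_{i,0}$, while it is among the landmarks. On $[t_{i,0},t_{i,L}]$ it measures

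$$dV_i=v_i\,dt+\sigma\,dB_i,\qquad d\Omega_i=\omega_i\,dt+\sigma\,dW_i .$$

For $i\ge2$ and $1\le m\le L$, it also measures, at time $t_{i-1,m}$,

$$y_{i,m}=\pi(Y_{i,m})+\sigma N_{i,m},\qquad Y_{i,m}=(X_i^{-1}X_{i-1})(t_{i-1,m}).$$

The $B_i,W_i$ are standard Brownian motions in $\mathbb R^3$, the $N_{i,m}$ are standard Gaussian vectors, and all are independent. Vehicle $i$ receives the messages of vehicle $i-1$ without delay.

Before $t_{i,0}$ the velocities are known exactly, so we set $B_i=W_i=0$ there. The next assumption is the observability condition.

**Assumption 3.3.** There is a compact neighborhood $\mathcal U\subset SE(3)$ of $T_1$ on which the markers are in front of the camera. There is also a smooth, compactly supported, $\mathbb R^{3\times4}$-valued map $F$ with $F(\pi(Y))=Y$ for all $Y\in\mathcal U$.

By the inverse function theorem and a cutoff, such $\mathcal U$ and $F$ exist whenever $D\pi(T_1)$ has rank six. This is the condition that the output matrix $C_i^*$ of [4] has full column rank. It holds, for instance, for the three markers $\mathbf e_2,-\mathbf e_2,\mathbf e_3$.

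**Assumption 3.4.** The motion is *admissible*: $|v_i|\le\rho$, each $\omega_i$ is bounded, $Y_{i,m}\in\mathcal U$, and

$$|p_i(t_{i,m})-\Gamma_m|\le\rho,\qquad\text{where }\Gamma_m:=p_1(t_{1,m}).$$

So all vehicles take their $m$th sample within a bounded distance of the same unknown place. The shape of the road is otherwise free, and the vehicles may have different tracks and speeds.

From now on, $c,c_0,C$ denote positive constants that depend only on $\rho$, the markers, $\mathcal U$ and $F$.

**Problem 3.1.** Under Assumptions 3.1–3.4, let $\hat p_i(m)$ be an estimate of $p_i(t_{i,m})$. Find the best worst-case order of

$$\mathcal L_i^{\rm exit}=\|\hat p_i(L)-p_i(t_{i,L})\|^2,\qquad \mathcal L_i^{\rm avg}=\frac1L\sum_{m=1}^L\|\hat p_i(m)-p_i(t_{i,m})\|^2,$$

and attain it with a causal decentralized observer.

## IV. Cooperative Localization with Virtual Landmarks

In this section, we solve Problem 3.1 when $\sigma^2L$ is small. Each vehicle knows $L$, $\sigma$ and its own index. It runs the dead-reckoning equations

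$$d\check R_i=\check R_iS(d\Omega_i),\qquad d\check p_i=\check R_i\,dV_i, \tag{2}$$

with $\check X_i=[\check R_i\ \ \check p_i]$ equal to $X_i$ up to time $t_{i,0}$. It converts each image into

$$\hat Y_{i,m}=\big(F-\tfrac{\sigma^2}{2}\Delta F\big)(y_{i,m}), \tag{3}$$

where $\Delta$ is the Laplacian. Neither $\check X_i$ nor $\hat Y_{i,m}$ is projected onto $SE(3)$, since projection would introduce bias.

At time $t_{i,m}$, vehicle $i$ sends two vectors of $\mathbb R^3$. The first, $b_i(m)$, gives the body-frame coordinates of virtual landmark $m$. The second, $\hat\gamma_i(m)$, estimates its inertial position. Vehicle 1 uses

$$b_1(m)=0,\qquad \hat\gamma_1(m)=\hat p_1(m)=\check p_1(t_{1,m}).$$

Let $\lambda=1/L$. For each $m$, vehicle $i\ge2$ takes three steps, with $s=t_{i-1,m}$ and $t=t_{i,m}$.

*1) Receive.* At time $s$, it moves the landmark into its own frame and forms an innovation:

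$$h(s)=\hat Y_{i,m}(b_{i-1}(m)),\qquad z_i(m)=\check X_i(s)(h(s)),\qquad \nu_i(m)=\hat\gamma_{i-1}(m)-z_i(m). \tag{4}$$

*2) Propagate.* On $[s,t]$, it tracks the landmark by

$$dh=-S(d\Omega_i)h-dV_i. \tag{5}$$

*3) Correct and send.* At time $t$, it computes

$$\begin{aligned}
u_i(m)&=\tfrac{i-1}{i}(P\nu_i)(m), & \hat p_i(m)&=\check p_i(t)+u_i(m),\\
b_i(m)&=(1-\lambda)h(t), & \hat\gamma_i(m)&=(1-\lambda)z_i(m)+\lambda\check p_i(t)+u_i(m).
\end{aligned} \tag{6}$$

By (1), the last step needs only $\nu_i(m-1)$, $\nu_i(m)$ and, if $m<L$, $\nu_i(m+1)$. These are available because $t_{i-1,m+1}\le t_{i,m}$. The observer is therefore causal, and each vehicle stores $O(\rho)$ numbers.

The weight $1/i$ averages dead reckoning over the stream. The matrix $P$ dissipates the hand-over noise. The leak $\lambda$ keeps the virtual landmarks near the road.

**Theorem 4.1.** Let Assumptions 3.1–3.4 hold and let $\sigma^2L\le c_0$. For every $n\ge1$, the observer (2)–(6) satisfies

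$$\mathcal L_n^{\rm exit}+\mathcal L_n^{\rm avg}\le C\sigma^2\Big(L+\frac{L^3}{n}\Big).$$

Moreover, on $[t_{n,0},t_{n,L}]$, the matrix $\hat R_n(t)=e^{-\sigma^2(t-t_{n,0})}\check R_n(t)$ lies in $SO(3)$ and satisfies $\|\hat R_n(t)-R_n(t)\|^2\le6\rho\sigma^2L$.

The proof is in Appendices B and C.

For the converse, we allow *extra measurements*. At every time $t_{i,m}$ and for every $j$ with $|i-j|\le\rho$, vehicle $i$ may observe a prescribed $\rho$-Lipschitz function of $X_i^{-1}X_j$ in independent $N(0,\sigma^2I)$ noise. The full relative pose is one such function.

**Theorem 4.2.** Let Assumptions 3.2 and 3.3 hold with the regular schedule, and let $\sigma^2L\le1$. Fix $k\le n$. Let $\hat p_k$ be any estimator based on all the data of all $n$ vehicles, including the extra measurements. Then, for both $\mathcal L=\mathcal L^{\rm exit}_k$ and $\mathcal L=\mathcal L^{\rm avg}_k$,

$$\sup_{\text{admissible motions}}\mathcal L\ \ge\ c\,\sigma^2\Big(L+\frac{L^3}{n}\Big).$$

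The proof is in Appendix D.

**Remark 4.1.** At most $L+1$ vehicles are on the road at once, since $t_{i,0}\ge t_{i-L,L}$. By Theorem 4.2, reaching the floor $\sigma^2L$ takes the data of order $L^2$ vehicles. Most of them have already left, and the virtual landmarks preserve their contribution.

**Remark 4.2.** Some bound on $\sigma^2L$ is necessary for this law. For fixed $\sigma$ and $L$, the estimate $\frac1n\sum_i\check p_i(t_{i,m})$ has bias at most $2\rho$, and its variance tends to zero as $n\to\infty$. A floor of order $\sigma^2L$ therefore cannot hold when $\sigma^2L$ is arbitrarily large.

## V. Worst-Case Scenarios

In this section, we describe the motions that limit every estimator. They are analytical constructions, and we report no experiments.

### A. Setup

Use the regular schedule. For $a\in\mathbb R$, let $G_a(s)=T_s$ when $s\le0$. When $s>0$, let $G_a(s)$ have yaw angle $as$ and position $\int_0^s(\cos ar,\sin ar,0)\,dr$. Given curvatures $a_1,\dots,a_n$, set

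$$X_i(t)=G_{a_i}(t-i). \tag{7}$$

Every vehicle drives at unit speed and follows a circular arc after the last landmark. We compare each scenario with the straight motion $a_i\equiv0$. Below, $k$ is the vehicle of interest and $\eta>0$ is a small constant.

### B. Scenarios and Results

*1) Bent road.* Let $a_i=a:=\eta\sigma(nL)^{-1/2}$ for all $i$. The common curvature is too small for the $n$ vehicles to detect reliably. This gives the term $\sigma^2L^3/n$.

*2) Swaying stream.* Let

$$a_i=a\,\big(1-|i-k|/L^2\big)_+,\qquad a:=\eta\sigma L^{-3/2}.$$

The tracks bend too little for the gyroscopes to notice, and they change too slowly from one vehicle to the next for the cameras to notice. This gives the term $\sigma^2L$.

Vehicles with $|i-k|\ge L^2$ drive straight in this scenario. The floor therefore remains when all of them are moving landmarks with exactly known poses. In particular, it applies deep in a cascade led by landmark agents, which is the architecture of [4].

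*3) One stray vehicle.* Suppose that there are no relative measurements. Let $a_k=a:=\eta\min\{\sigma L^{-1/2},L^{-2}\}$, and let all other curvatures vanish. The worst-case error is then at least $c\min\{\sigma^2L^3,1\}$ for every $n$. So the rate in Theorem 4.1 does not follow from the common road alone.

## VI. Conclusion

For an unbroken stream on a common road, with scheduled sampling, white noise and $\sigma^2L\le c_0$, the minimax mean-square position error past the last landmark has order $\sigma^2(L+L^3/n)$. One neighbor, three bearings and six numbers per sample are enough to attain it. Centralization and bounded-range relative poses change only the constant.

We have not optimized that constant, and the orientation estimate remains that of dead reckoning. Systematic sensor biases and breaks in the stream are outside the model and are natural subjects for future work.

## VII. Appendix

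### A. Proof of Lemma 2.1

Part 1 follows from (1), from $0<\kappa_m\le1$ for $m\le L$, and from $0<|\nabla f|^2\le4|f|^2$ for $f\ne0$.

Consequently $\sum_jP^j=K^{-1}$. Since $\nabla^{-1}$ is summation,

$$(K^{-1})_{mk}=4\sum_{l\le\min(m,k)}\kappa_l^{-1}\le4\sqrt L\sum_{r=1}^Lr^{-1/2}\le8L.$$

This proves part 2.

For part 3, set $J_j(0)=J_j(1)$ and $J_j(L+1)=0$. Equation (1) gives

$$J_{j+1}(m)=\big(1-\tfrac{\kappa_m}2\big)J_j(m)+\tfrac{\kappa_m}4\big(J_j(m-1)+J_j(m+1)\big).$$

As $J_0\ge0$, induction gives $J_j\ge0$, and hence $\nabla g_j\ge0$. Next,

$$\sum_m\nabla g_j(m)=g_j(L),\qquad \sum_m\kappa_m^2\nabla g_j(m)=\frac1L\sum_mg_j(m)\le\frac1L.$$

The Cauchy–Schwarz inequality yields $\big(\sum_mJ_j(m)\big)^2\le g_j(L)/L$. Sum over $j$ and use part 2. ∎

### B. Representation of the Errors

Assume $\sigma^2L\le1$. Let $\mathbb E_i$ denote expectation conditional on all the noise of vehicles $1,\dots,i-1$. That noise determines the messages received by vehicle $i$.

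**Camera.** Write $y=y_0+\sigma N$. The derivatives of $F$ are bounded, and odd Gaussian moments vanish. Taylor's formula therefore gives

$$\mathbb EF(y)=F(y_0)+\tfrac{\sigma^2}2\Delta F(y_0)+O(\sigma^4),\qquad \mathbb E\Delta F(y)=\Delta F(y_0)+O(\sigma^2).$$

Since $F$ is also Lipschitz, (3) satisfies

$$|\mathbb E\hat Y_{i,m}-Y_{i,m}|\le C\sigma^4,\qquad \|\hat Y_{i,m}-Y_{i,m}\|\le C\sigma. \tag{8}$$

**Dead reckoning.** We have $\sum_lS(\mathbf e_l)S(\mathbf e_l)^\top=2I$. Itô's formula then gives $\check R_i\check R_i^\top=e^{2\sigma^2(t-t_{i,0})}I$ for $t\ge t_{i,0}$. In particular, $|\check R_i|\le C$ up to time $t_{i,L}$.

For $z\in\mathbb R^3$, define

$$\mathcal D_i(t,z)=(\check X_iX_i^{-1})(t)(z)-z,\qquad M_i=\check R_iR_i^\top-I.$$

Then $\mathcal D_i(t,z)-\mathcal D_i(t,z')=M_i(t)(z-z')$. Both processes vanish up to time $t_{i,0}$, and (2) gives

$$d\mathcal D_i(t,z)=\sigma\check R_i\big[dB_i+S(dW_i)R_i^\top(z-p_i)\big],\qquad dM_i=\sigma\check R_iS(dW_i)R_i^\top.$$

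They are thus zero-mean martingales, independent of the camera noise and of the other vehicles. In particular, $\mathbb E\check R_i=R_i$ and $\mathbb E\check p_i=p_i$.

The matrix $\hat R_i$ is orthogonal, and it lies in $SO(3)$ by continuity. Also,

$$\|\hat R_i-R_i\|^2=6\big(1-e^{-\sigma^2(t-t_{i,0})}\big)\le6\rho\sigma^2L.$$

This proves the orientation claim of Theorem 4.1.

Let $\tau\in[t_{i,m}-\rho,t_{i,m}]$. This interval contains $t_{i,m-1}$ and, for $i\ge2$, $t_{i-1,m}$. On it, $|p_i-\Gamma_m|\le\rho+\rho^2$. The Itô isometry gives

$$\begin{gathered}
\|M_i(\tau)\|\le C\sigma\sqrt L,\\
\|M_i(t_{i,m})-M_i(\tau)\|+\|\mathcal D_i(t_{i,m},\Gamma_m)-\mathcal D_i(\tau,\Gamma_m)\|\le C\sigma.
\end{gathered} \tag{9}$$

**Hand-over.** The true position of virtual landmark $m$, as sent by vehicle $i$, is $\gamma_i(m)=X_i(t_{i,m})(b_i(m))$. Put $\delta_i(m)=\gamma_i(m)-\Gamma_m$.

Fix $i\ge2$ and $m$. We suppress $m$ and keep the notation $s,t,h$ of Section IV. Define

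$$\epsilon_i=h(s)-Y_{i,m}(b_{i-1}),\qquad w(\tau)=X_i(\tau)(h(\tau))-\gamma_{i-1},\qquad w_i=w(t).$$

We have $(X_i(s)Y_{i,m})(b_{i-1})=\gamma_{i-1}$. Equation (5) then gives

$$w(\tau)=R_i(s)\epsilon_i-\sigma\int_s^\tau R_i\big[S(dW_i)h+dB_i\big].$$

Let $q=1+|\delta_{i-1}|$. Then $|b_{i-1}|\le\rho q$ and $|h(\tau)|\le Cq+|w(\tau)|$. Set $\beta_i=\mathbb E_iw_i=R_i(s)\mathbb E_i\epsilon_i$. By (8), the Itô isometry and Grönwall's inequality on an interval of length at most $\rho$,

$$\mathbb E_i|\epsilon_i|^2+\mathbb E_i|w_i|^2\le C\sigma^2q^2,\qquad|\beta_i|\le C\sigma^4q. \tag{10}$$

We claim that $\|\delta_i\|\le2\rho$ for all $i$. We have $\delta_1=0$, and (6) gives

$$\gamma_i=(1-\lambda)(\gamma_{i-1}+w_i)+\lambda p_i(t). \tag{11}$$

If $\|\delta_{i-1}\|\le2\rho$, then (10) implies

$$\|\delta_{i-1}+w_i\|^2=\|\delta_{i-1}\|^2+2\mathbb E\langle\delta_{i-1},\beta_i\rangle+\|w_i\|^2\le4\rho^2+C\sigma^2.$$

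Hence $\|\delta_i\|\le2\rho(1-\lambda)+C_1\sigma^2+\lambda\rho$ for a constant $C_1$. Choose $c_0=\min\{1,\rho/C_1\}$ and assume $\sigma^2L\le c_0$. Then $C_1\sigma^2\le\lambda\rho$, and the claim follows by induction. Inserting it into (10) gives

$$\|\epsilon_i(m)\|+\|w_i(m)\|\le C\sigma,\qquad\|\beta_i(m)\|\le C\sigma^4. \tag{12}$$

Given the earlier vehicles, $w_i(m)$ depends only on $N_{i,m}$ and on the increments of $B_i,W_i$ over $[t_{i,m}-\rho,t_{i,m}]$. Therefore

$$w_i(m)\text{ and }w_i(m')\text{ are conditionally independent if }|m-m'|\ge\rho. \tag{13}$$

**Innovation.** For $i\ge2$, define

$$\begin{aligned}
\tilde p_i&=\check p_i(t)-p_i(t)=\mathcal D_i(t,p_i(t)),\\
\zeta_i&=z_i-\gamma_{i-1}=\mathcal D_i(s,\gamma_{i-1})+\check R_i(s)\epsilon_i,\\
r_i&=\tilde p_i-\zeta_i+w_i.
\end{aligned}$$

For $i=1$, set $\zeta_1=\tilde p_1$ and $w_1=r_1=\beta_1=0$. By independence,

$$\mathbb E_i\zeta_i=\mathbb E_iw_i=\beta_i,\qquad\mathbb E_ir_i=0. \tag{14}$$

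Let $D_i(m)=\mathcal D_i(t_{i,m},\Gamma_m)$. Then $\zeta_1=D_1$, and for $i\ge2$,

$$\zeta_i-D_i=M_i(s)\delta_{i-1}+\big[\mathcal D_i(s,\Gamma_m)-\mathcal D_i(t,\Gamma_m)\big]+\check R_i(s)\epsilon_i.$$

For all $i$, we also have

$$\begin{aligned}
\tilde p_i-D_i&=M_i(t)(p_i(t)-\Gamma_m),\\
\nabla D_i(m)&=M_i(t_{i,m-1})(\Gamma_m-\Gamma_{m-1})+\big[\mathcal D_i(t,\Gamma_m)-\mathcal D_i(t_{i,m-1},\Gamma_m)\big].
\end{aligned}$$

Here $M_i$ is independent of $\delta_{i-1}$, and $|\Gamma_m-\Gamma_{m-1}|\le\rho^2$. So (9) and (12) give

$$\|\zeta_i(m)-D_i(m)\|+\|r_i(m)\|+\|\nabla\zeta_i(m)\|\le C\sigma\sqrt L,\qquad\|\zeta_i(m)\|\le C\sigma L^{3/2}. \tag{15}$$

The last bound follows by summing the increments.

### C. Proof of Theorem 4.1

**Error dynamics.** Let $x_i=\hat\gamma_i-\gamma_i$, viewed as a sequence in $m$. From (4), (6) and (11),

$$x_i=\zeta_i-w_i+\lambda r_i+u_i,\qquad u_i=\tfrac{i-1}{i}P(x_{i-1}-\zeta_i).$$

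This also holds for $i=1$, with $u_1=0$. The position error is $\tilde p_n+u_n=x_n+(1-\lambda)r_n$. By (15), it suffices to bound $x_n$.

Multiplying the recursion by $i$ gives

$$ix_i=P\,(i-1)x_{i-1}+\zeta_i+(i-1)K\zeta_i-iw_i+i\lambda r_i.$$

Hence

$$x_n=\sum_{i=1}^nP^{n-i}f_i,\qquad f_i=\tfrac1n\zeta_i-\tfrac inw_i+\tfrac in\lambda r_i+\tfrac{i-1}nK\zeta_i. \tag{16}$$

**Conditional means.** By (14), $\mathbb E_if_i=-\frac{i-1}nP\beta_i$. Lemma 2.1 gives $\sum_j\sum_k(P^j)_{mk}\le8L^2$. Together with (12), this gives, for every $m$,

$$\Big\|\sum_i(P^{n-i}\mathbb E_if_i)(m)\Big\|\le C\sigma^4L^2=C\sigma\sqrt L\,(\sigma^2L)^{3/2}\le C\sigma\sqrt L.$$

**Fluctuations.** The sequences $f_i-\mathbb E_if_i$ are martingale differences in $i$, so their contributions to (16) are orthogonal. Conditional centering does not increase $\|\cdot\|$. Therefore

$$\|x_n(m)\|^2\le C\big(\sigma^2L+Q_1(m)+Q_2(m)+Q_3(m)+Q_4(m)\big),$$

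where

$$\begin{aligned}
Q_1(m)&=n^{-2}\sum_i\|(P^{n-i}\zeta_i)(m)\|^2,& Q_2(m)&=\sum_i\|(P^{n-i}(w_i-\beta_i))(m)\|^2,\\
Q_3(m)&=\lambda^2\sum_i\|(P^{n-i}r_i)(m)\|^2,& Q_4(m)&=\sum_i\|(P^{n-i}K\zeta_i)(m)\|^2.
\end{aligned}$$

The rows of $P^j$ are nonnegative with sum at most one. So (15) gives $Q_1(m)\le C\sigma^2L^3/n$.

By (12), (13) and Lemma 2.1,

$$Q_2(m)\le C\sigma^2\sum_j\sum_k\big((P^j)_{mk}\big)^2=C\sigma^2\sum_j(P^{2j})_{mm}\le C\sigma^2L.$$

By (15) and Lemma 2.1,

$$Q_3(m)\le C\lambda^2\sigma^2L\sum_j\Big(\sum_k(P^j)_{mk}\Big)^2\le C\lambda^2\sigma^2L\cdot8L^2\le C\sigma^2L.$$

It remains to bound $Q_4$ at the exit and on average.

**Proof for the exit.** The definition of $K$ gives

$$(P^jK\zeta_i)(L)=\tfrac14\sum_kJ_j(k)\nabla\zeta_i(k).$$

By the triangle inequality, (15) and part 3 of Lemma 2.1,

$$Q_4(L)\le C\sigma^2L\sum_j\Big(\sum_kJ_j(k)\Big)^2\le C\sigma^2L.$$

**Proof for the average.** We show that $\sum_mQ_4(m)=\sum_i\|P^{n-i}K\zeta_i\|^2\le C\sigma^2L^2$. Split $\zeta_i=(\zeta_i-D_i)+D_i$.

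The operator norm of $P^jK$ is at most $\max_{0\le\theta\le1}\theta(1-\theta)^j\le1/(j+1)$. By (15), $\|\zeta_i-D_i\|^2\le C\sigma^2L^2$. The first part therefore contributes at most $C\sigma^2L^2$.

For the second part, define the scalar sequences

$$\phi_{k0}(m)=\mathbf 1_{m\ge k},\qquad\phi_{kl}(m)=\mathbf 1_{m\ge k}\,\mathbf e_l^\top(\Gamma_m-\Gamma_k),$$

for $1\le k\le L$ and $l=1,2,3$. They are deterministic, do not depend on $i$, and satisfy $|\nabla\phi_{kl}(m)|\le\rho^2$. Telescoping $\mathcal D_i$ in time gives

$$D_i=\sum_{k=1}^L\sum_{l=0}^3\chi_{ikl}\,\phi_{kl},$$

where

$$\chi_{ik0}=\mathcal D_i(t_{i,k},\Gamma_k)-\mathcal D_i(t_{i,k-1},\Gamma_k),\qquad\chi_{ikl}=\big(M_i(t_{i,k})-M_i(t_{i,k-1})\big)\mathbf e_l.$$

These coefficients are martingale increments, so they are orthogonal for different $k$. By (9), $\|\chi_{ikl}\|\le C\sigma$. Thus

$$\|P^jKD_i\|^2\le C\sigma^2\sum_{k,l}|P^jK\phi_{kl}|^2.$$

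For $0<\theta\le1$, we have $\sum_j\theta^2(1-\theta)^{2j}\le\theta$. The spectral theorem then gives

$$\sum_j|P^jK\phi_{kl}|^2\le\phi_{kl}^\top K\phi_{kl}\le\rho^4L/4.$$

There are $4L$ pairs $(k,l)$, so the second part also contributes at most $C\sigma^2L^2$. ∎

### D. Proof of Theorem 4.2

**Relative poses.** Let $0\le s\le L$ and $|d|\le\rho$. The pose $G_a(s)^{-1}G_a(s+d)$ is the displacement along a curve of length $|d|$ and curvature at most $|a|$. It is therefore within $C|a|$ of $T_d$.

Differentiating in $a$ gives $|G_a(s+d)-G_{a'}(s+d)|\le C|a-a'|L^2$. Composition on the left with a rigid motion preserves this distance. Hence

$$|G_a(s)^{-1}G_{a'}(s+d)-T_d|\le C\big(|a|+|a-a'|L^2\big). \tag{17}$$

**Admissibility.** Since $\sigma^2L\le1$, all three scenarios of Section V satisfy

$$|a_i|L\le\eta,\qquad|a_i-a_j|L^2\le\eta\qquad\text{for all }i,j.$$

In (7), $v_i=\mathbf e_1$ and $|p_i(t_{i,m})-\Gamma_m|\le|a_i-a_1|L^2/2\le\eta$. By (17), $|Y_{i,m}-T_1|\le C\eta$. For a sufficiently small constant $\eta$, the scenarios are therefore admissible. So is the straight motion.

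**Indistinguishability.** Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of all the data under the straight motion and under Scenario 1 or 2. The initial poses and the translational velocities agree under the two motions.

By the Cameron–Martin formula, gyroscope $i$ contributes $a_i^2L/(2\sigma^2)$ to the Kullback–Leibler divergence. Each relative measurement contributes the squared shift of its mean divided by $2\sigma^2$. Each vehicle takes at most $CL$ such measurements, all with $|i-j|\le\rho$, and $\pi$ is Lipschitz on $\mathcal U$. Using (17),

$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le\frac C{\sigma^2}\Big(L\sum_ia_i^2+L^5\sum_{i\ge2}(a_i-a_{i-1})^2\Big).$$

In Scenario 1, the right side equals $C\sigma^{-2}nLa^2=C\eta^2$. In Scenario 2, the two sums are at most $2L^2a^2$ and $2a^2/L^2$. The right side is then at most $C\sigma^{-2}L^3a^2=C\eta^2$.

Choose $\eta$ so that the divergence is at most $1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\int\min(d\mathbb P_0,d\mathbb P_1)\ge1/2$.

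**Separation.** Let $p^0$ and $p^1$ be the values of $p_k(t_{k,m})$ under the two motions. Since $am\le1$,

$$|p^1-p^0|\ge(1-\cos am)/a\ge am^2/3.$$

Every point $z$ satisfies $|z-p^0|^2+|z-p^1|^2\ge|p^1-p^0|^2/2$. Integrating against $\min(d\mathbb P_0,d\mathbb P_1)$ gives

$$\int|\hat p_k(m)-p^0|^2\,d\mathbb P_0+\int|\hat p_k(m)-p^1|^2\,d\mathbb P_1\ge a^2m^4/36.$$

Take $m=L$, or average over $m$ using $\frac1L\sum_mm^4\ge L^4/5$. In either case, one of the two motions has loss at least $a^2L^4/360$.

Now $a^2L^4$ equals $\eta^2\sigma^2L^3/n$ in Scenario 1 and $\eta^2\sigma^2L$ in Scenario 2. The larger of these is at least half their sum, which proves the theorem.

In Scenario 3, only gyroscope $k$ contributes to the divergence, and it contributes at most $\eta^2/2$. The same argument applies with $a^2L^4=\eta^2\min\{\sigma^2L^3,1\}$ and gives the bound stated there. ∎
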